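# Dimension-Free Model Selection for Arbitrary Learning Methods under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The subspace information criterion (SIC) compares learning methods on the data that trained them. It requires linear methods, and it concerns their error averaged over the noise. We study selection among $N$ *arbitrary* measurable methods, against the smallest error that any of them attains on the training set at hand. We assume fixed sample points, Gaussian noise of known variance, and a target in a known convex class. The error may be measured by any seminorm.

Suppose that, with probability at least $1-\eta$, some candidate has error at most a given $r$. We prove that a candidate can be selected whose error is at most a multiple of $r$ plus a two-point remainder, except with probability about $\sqrt{N\eta}$. The multiple and this probability depend on neither the sample size nor the dimension. With a logarithmic multiple, the failure probability is optimal up to logarithmic factors. We also give an oracle inequality that needs no knowledge of $r$. For Euclidean measures of the sample values, an upper bound on $r$ suffices to construct an estimator with leading constant one. In contrast, no dimension-free oracle inequality holds for the mean squared error, even for two methods. Our rules are randomized and come from a minimax argument; they are not claimed to be efficiently computable.

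**Keywords:** Model selection, oracle inequality, subspace information criterion, non-linear learning methods, reproducing kernel Hilbert space, list decoding.

## 1. Introduction

A learning method can look good on its training set either because it has found the target or because it has fitted the noise. A model selection criterion must tell these cases apart.

For linear methods, the effect of fitting the noise can be computed and subtracted. This idea underlies $C_P$ (Mallows, 1973) and SIC (Sugiyama and Ogawa, 2001). Sugiyama and Müller (2002) showed that SIC remains unbiased for the essential part of the error in an infinite dimensional reproducing kernel Hilbert space (RKHS). They asked for several further developments: a rigorous treatment of non-linear methods, measures closer to the test error, and a way of choosing the kernel. As the ultimate goal they named *fully data-dependent* selection, in which the error is not averaged over the noise.

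Oracle inequalities without sample splitting are now known for ordered smoothers (Kneip, 1994), projections (Leung and Barron, 2006), affine methods (Dalalyan and Salmon, 2012; Bellec, 2018; Peng, 2026) and Lipschitz methods (Bellec and Zhang, 2021). For affine methods of bounded operator norm, Bellec (2018) showed that dependence on the data costs nothing in the rate. Goldenshluger (2009) treats general norms, with candidates that do not depend on the data.

Results for less regular methods take other forms. Baraud et al. (2014) allow arbitrary estimators, but pay for the dimensions of linear spaces that approximate them. Oliveira et al. (2021) estimate the risk of an arbitrary method without bias at an increased noise level. Wainwright (2025) bounds the realized error under a firm non-expansiveness condition.

Here we give a fully data-dependent oracle inequality that assumes only measurability of the methods. It holds for Gaussian noise of known variance, every design, every convex class of targets and every seminorm. The benchmark is a high quantile of the smallest realized error, at the original noise level. We know of no earlier dimension-free inequality of this generality.

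The dependence of the candidates on the data does have a price, and it is paid in confidence. If all $N$ candidates are poor with probability $\eta$, the selected one is poor with probability about $\sqrt{N\eta}$. We prove that this cannot be improved beyond logarithmic factors.

Section 2 states the problem, and Section 3 describes generalization measures. Section 4 reviews the existing approaches. Section 5 presents the oracle inequalities, and Section 6 shows their limits. Section 7 concludes. The main proofs are in the appendices, and Table 1 lists the symbols.

Table 1: Nomenclature

| | |
|---|---|
| $f$, $\mathcal F$ | Target function, and a convex class containing it |
| $\ell$, $\sigma^2$ | Sample size and noise variance |
| $\boldsymbol z(g)$ | Vector of values of $g$ at the sample points |
| $\lVert\cdot\rVert$, $\lvert\cdot\rvert$ | Generalization measure, and Euclidean norm |
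| $\hat f_1,\ldots,\hat f_N$ | Learning methods |
| $J_f(\boldsymbol y)$ | Smallest realized error |
| $r_f(\eta)$ | $(1-\eta)$-quantile of $J_f(\boldsymbol y)$ |
| $\omega$ | Modulus of continuity |
| $\bar\Phi$ | Standard normal upper tail function |

## 2. Problem Formulation

Let $\mathcal V$ be a vector space of real functions with a seminorm $\|\cdot\|$, and let $\mathcal F\subset\mathcal V$ be convex. Fix sample points $\boldsymbol x_1,\ldots,\boldsymbol x_\ell$, and put

$$\boldsymbol z(g)=(g(\boldsymbol x_1),\ldots,g(\boldsymbol x_\ell))^\top .$$

For an unknown $f\in\mathcal F$ and a known $\sigma>0$, we observe

$$\boldsymbol y=\boldsymbol z(f)+\boldsymbol\epsilon,\qquad \boldsymbol\epsilon\sim\mathcal N(\boldsymbol 0,\sigma^2\boldsymbol I).$$

A *learning method* is a map $\hat f:\mathbb R^\ell\to\mathcal V$ such that $\|\hat f(\boldsymbol y)-g\|$ is measurable in $\boldsymbol y$ for each $g\in\mathcal V$. We are given $N\ge2$ methods $\hat f_1,\ldots,\hat f_N$. They may be discontinuous, use different kernels, and return functions outside $\mathcal F$.

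An oracle that knows $f$ and sees the training set attains the error

$$J_f(\boldsymbol y)=\min_{1\le j\le N}\|\hat f_j(\boldsymbol y)-f\| .$$

The minimizing index may depend on the noise. Our benchmark is the quantile

$$r_f(\eta)=\min\{r\ge0:\ \mathrm P_f(J_f(\boldsymbol y)>r)\le\eta\}.$$

Any error bound that one of the methods satisfies with probability $1-\eta$ is an upper bound on $r_f(\eta)$.

A *selection rule* chooses an index $\hat\jmath$ from $\boldsymbol y$, possibly at random. Its output is $\hat f_{\hat\jmath}=\hat f_{\hat\jmath}(\boldsymbol y)$, trained on all the data. The rule may depend on every ingredient above except $f$. The probability $\mathrm P_f$ includes its randomization.

## 3. Generalization Measures

The design, the class and the measure will enter our remainders through the modulus of continuity (Donoho, 1994),

$$\omega(s)=\sup\{\|f-f'\|:\ f,f'\in\mathcal F,\ |\boldsymbol z(f-f')|\le s\}.$$

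We assume that it is finite. Convexity gives $\omega(cs)\le c\,\omega(s)$ for $c\ge1$.

### 3.1 Essential Part of the RKHS Error

Let $\mathcal F=\mathcal V$ be an RKHS of any dimension, with kernel matrix $\boldsymbol K\neq\boldsymbol 0$. The essential part of the error is its projection onto the span of the kernels at the sample points. It corresponds to

$$\|g\|=|(\boldsymbol K^\dagger)^{1/2}\boldsymbol z(g)|, \tag{1}$$

where $\dagger$ is the Moore-Penrose inverse. Here $\omega(s)=s/\sqrt{\lambda_{\min}}$, with $\lambda_{\min}$ the smallest positive eigenvalue of $\boldsymbol K$. If $\boldsymbol K$ is ill-conditioned, a small modulus requires a smaller class $\mathcal F$.

### 3.2 Prediction Error

For the in-sample measure $\|g\|^2=|\boldsymbol z(g)|^2/\ell$, we have $\omega(s)\le s/\sqrt\ell$ for every class.

For the test error, let $\|g\|^2=\int g^2\,dP$, where $P$ is a specified distribution of test inputs. Let $\mathcal F$ be the ball of radius $R$ in an RKHS $\mathcal H$. If the design satisfies

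$$\int g^2\,dP\le \frac c\ell|\boldsymbol z(g)|^2+\lambda\|g\|_{\mathcal H}^2\qquad(g\in\mathcal H),$$

then $\omega(s)^2\le cs^2/\ell+4\lambda R^2$. The sample points need not be drawn from $P$.

## 4. Selection on the Training Data: Review

Consider a kernel model with coefficients $\hat{\boldsymbol\alpha}$ and invertible $\boldsymbol K$. Up to a term common to all models, its squared RKHS error is

$$\langle\boldsymbol K\hat{\boldsymbol\alpha},\hat{\boldsymbol\alpha}\rangle-2\langle\hat{\boldsymbol\alpha},\boldsymbol y\rangle+2\langle\hat{\boldsymbol\alpha},\boldsymbol\epsilon\rangle .$$

For $\hat{\boldsymbol\alpha}=\boldsymbol X\boldsymbol y$, SIC replaces the last term by its mean $2\sigma^2\mathrm{tr}(\boldsymbol X)$. The identity of Stein (1981) extends this step to weakly differentiable methods. It does not cover methods with jumps.

The usual general alternative is to split the data (Nemirovski, 2000). With an independent $\boldsymbol\xi\sim\mathcal N(\boldsymbol0,\sigma^2\boldsymbol I)$, one trains on $\boldsymbol y+\sqrt\zeta\,\boldsymbol\xi$ and validates on $\boldsymbol y-\boldsymbol\xi/\sqrt\zeta$. This compares the methods at noise variance $(1+\zeta)\sigma^2$.

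That comparison may say nothing about the original methods. Suppose a method returns $f_0$ when $|\boldsymbol y-\boldsymbol z(f_0)|$ is below its $(1-\eta)$-quantile under $f_0$, and returns a useless function otherwise. At $f_0$ it is exact with probability $1-\eta$. After splitting, it fails with probability tending to one if $\zeta\sqrt\ell\to\infty$. To protect such methods, the validation noise would have to grow with $\ell$.

## 5. Model Selection for Arbitrary Learning Methods

Throughout this section, the assumptions of Section 2 are in force. For $0<\eta\le1/2$ and $A\ge6$, put

$$T=\log\frac N\eta,\qquad \beta=10\,T\,e^{5T/A}\sqrt{N\eta}. \tag{2}$$

### 5.1 Selection When an Error Level Is Given

**Theorem 1** *For every $r\ge0$ there is a selection rule such that, for all $f\in\mathcal F$ with $r_f(\eta)\le r$,*

$$\mathrm P_f\Big(\|\hat f_{\hat\jmath}-f\|>(A+1)\,r+A\,\omega(\sigma\sqrt T)\Big)\le\beta .$$

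See Appendices A and B for the proof. Two choices of $A$ are of interest when $N\eta\le1$.

- For a fixed $\kappa\in(0,1)$, the constant $A=10/\kappa$ gives $\beta\le10\,T\eta^{-\kappa}\sqrt{N\eta}$.
- The choice $A=6T$ gives $\beta\le48\log(1/\eta)\sqrt{N\eta}$.

### 5.2 An Oracle Inequality without a Given Level

The level $r$ can be replaced by the unknown $r_f(\eta)$, at some cost in confidence.

**Theorem 2** *There is a selection rule such that, for all $f\in\mathcal F$,*

$$\mathrm P_f\Big(\|\hat f_{\hat\jmath}-f\|>(A+1)\,r_f(\eta)+A\,\omega(\sigma\sqrt T)\Big)\le2\sqrt\beta .$$

**Corollary 3** *Let $0<\delta\le1/2$ and $\eta=(\delta/N)^{24}$. There is a selection rule such that, for all $f\in\mathcal F$, with probability at least $1-\delta$,*

$$\|\hat f_{\hat\jmath}-f\|\le51\,r_f(\eta)+50\,\omega\big(5\sigma\sqrt{\log(N/\delta)}\big).$$

Both are proved in Appendix B. The constants are not optimized.

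For the in-sample measure, the squared remainder has order $\sigma^2\log(N/\delta)/\ell$. This is the classical order for candidates that do not depend on the data. Typical error bounds depend on $\eta$ through $\log(1/\eta)$, so the exponent 24 only changes their constants.

### 5.3 Leading Constant One for Euclidean Measures

Suppose that

$$\|g\|=|\boldsymbol B\boldsymbol z(g)| \tag{3}$$

for some matrix $\boldsymbol B$. This covers Eq.(1) and the in-sample measure. We now allow an output that is not one of the candidates.

**Theorem 4** *Assume Eq.(3). Let $0<\delta\le1/2$, $0<\eta\le(\delta/N)^{24}$ and $\bar r\ge0$. There is a randomized estimator $\tilde f$ such that, for all $f\in\mathcal F$ with $r_f(\eta)\le\bar r$, with probability at least $1-\delta$,*

$$\|\tilde f-f\|\le r_f(\eta)+C\,\bar r\sqrt{\frac{\log(N/\delta)}{\log(1/\eta)}}+C\,\sigma\|\boldsymbol B\|_{\rm op}\sqrt{\log(N/\delta)},$$

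*where $C$ is an absolute constant.*

Appendix C contains the proof. If $\bar r$ has the order of $r_f(\eta)$ and $\log(1/\eta)\gg\log(N/\delta)$, the middle term is negligible relative to the first.

### 5.4 Discussion of the Mechanism

Put any prior on the target. If some candidate is usually accurate, the posterior is nearly contained in $N$ small balls. Selection is difficult only when two distant balls both have substantial weight.

Given such a tie, we move $\boldsymbol y$ slightly toward one of the two balls. One of the two moves increases the likelihood by a factor of about $e^{T/2}$. Because the posterior is nearly contained in $N$ balls, a point receives on average only about $N+e^T\eta$ moves. Ties therefore have probability at most about

$$e^{-T/2}(N+e^T\eta)=2\sqrt{N\eta}.$$

Each move is a translation determined by a pair of targets. It has unit Jacobian, and the learning methods are never differentiated. This is why neither the dimension nor their regularity appears.

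In coding terms, the result turns a list decoder into a unique decoder *at the same noise level*. Pernice et al. (2025) relate list decoding to unique decoding for linear codes on symmetric channels, using a sharp threshold in the noise parameter.

The result also yields a general adaptation principle. Let $\mathcal F_1,\ldots,\mathcal F_N$ be arbitrary subsets of $\mathcal F$. Suppose that each $\mathcal F_j$ admits an estimator with error at most $R_j$ with probability $1-(\delta/N)^{24}$. By Corollary 3, a single estimator has error at most $51R_j+50\,\omega(5\sigma\sqrt{\log(N/\delta)})$ on every $\mathcal F_j$, with probability $1-\delta$. Nothing is required at any other noise level.

## 6. Lower Bounds

### 6.1 The Remainder

The modulus is needed for the classical two-point reason. Let $\delta\le1/4$ and $2t<\omega(2\sigma\bar\Phi^{-1}(\delta))$. There are $f_1,f_2\in\mathcal F$ with $\|f_1-f_2\|>2t$ such that the two error probabilities of any test between them sum to at least $2\delta$.

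Include these two functions among the candidates. Then $J_f=0$ at both targets. Yet at one of them, any estimator has error above $t$ with probability at least $\delta$. Thus, for $\delta\le1/(2N)$, the remainder in Corollary 3 has the right order for every design, class and measure.

### 6.2 The Square Root

Take the sinc kernel $K(x,x')=\sin(\pi(x-x'))/(\pi(x-x'))$ and the sample points $x_i=i$. Then $\boldsymbol K=\boldsymbol I$. In the setting of Section 3.1, we have $\|g\|=|\boldsymbol z(g)|$ and $\omega(s)=s$.

**Theorem 5** *Let $N\ge2$, $0<\eta\le e^{-2}$ and $t>0$. For this kernel there are a sample size $\ell$, a finite set $\mathcal G$ of targets and $N$ learning methods with the following properties.*

*(i) For each $f\in\mathcal G$, one fixed method returns $f$ exactly with probability at least $1-\eta$.*

*(ii) Every randomized estimator $\tilde f$ satisfies*

$$\max_{f\in\mathcal G}\mathrm P_f\big(\|\tilde f-f\|>t\sigma\big)\ge\frac{\min\{1,\sqrt{N\eta}\}}{160\log(1/\eta)} .$$

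Here $r_f(\eta)=0$ and $t$ is arbitrary. No leading constant, and no remainder independent of $\ell$, can therefore avoid this failure probability. Together with Theorem 1, this determines the best dimension-free failure probability for $N\eta\le1$: it is $\sqrt{N\eta}$, within a factor of order $\log(1/\eta)$ on either side.

The same construction shows that the benchmark cannot be the mean squared error.

**Corollary 6** *For every $C>0$ there are a sample size and two learning methods such that every randomized estimator $\tilde f$ satisfies, at some target $f$,*

$$\mathrm E_f\|\tilde f-f\|^2>C\min_{j=1,2}\mathrm E_f\|\hat f_j-f\|^2+C\sigma^2 .$$

Appendix D proves both statements.

## 7. Conclusions and Future Prospects

Under Gaussian noise of known variance, fully data-dependent selection is possible among arbitrary learning methods, for any convex class and any seminorm. The guarantee is dimension-free when it is stated for quantiles, and it cannot be dimension-free for mean squared errors. For a given error level, the optimal failure probability is $\sqrt{N\eta}$ up to logarithmic factors.

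Several questions remain. The rules are explicit for each prior, but the rule valid for all targets comes from a minimax argument. We do not know whether a few evaluations of the learning methods would suffice.

Theorem 2 loses a further square root in confidence, and we have not shown this loss to be necessary. Theorem 4 needs a Euclidean measure and the bound $\bar r$. Finally, the proofs use the form of the Gaussian density, so unknown variance and other noise distributions are not covered.

## Appendix A. Two Posterior Draws Are Close

In Appendices A–C we set $\sigma=1$, by dividing $\boldsymbol y$ and $\boldsymbol z$ by $\sigma$. Only the linearity of $\boldsymbol z$ is used. Our first lemma is a form of the duality behind Donoho (1994).

**Lemma 7** *Let $s>0$, $w\ge\omega(s)$ and $v\in\mathcal F-\mathcal F$. There is $\boldsymbol b\in\mathbb R^\ell$ such that*

$$|\boldsymbol b|\le w/s,\qquad \langle\boldsymbol b,\boldsymbol z(v)\rangle\ge\|v\|-w,\qquad |\langle\boldsymbol b,\boldsymbol z(u)\rangle|\le\|u\|+w\quad(u\in\mathcal F-\mathcal F).$$

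**Proof** By the Hahn-Banach theorem, there is a linear functional $\phi$ with $|\phi|\le\|\cdot\|$ and $\phi(v)=\|v\|$. Let $p$ be the Minkowski functional of the symmetric convex set $\mathcal F-\mathcal F$ on its span. On that span, the definition of $\omega$ gives

$$|\phi(u)|\le w\max\{p(u),|\boldsymbol z(u)|/s\}\le w\,p(u)+(w/s)|\boldsymbol z(u)| .$$

Regard $\phi$ as a functional on the graph $\{(u,\boldsymbol z(u))\}$. Extend it to all pairs $(u,\boldsymbol a)$, keeping the bound $w\,p(u)+(w/s)|\boldsymbol a|$. This gives

$$\phi(u)=\psi(u)+\langle\boldsymbol b,\boldsymbol z(u)\rangle,\qquad|\psi|\le wp,\quad|\boldsymbol b|\le w/s .$$

Since $p\le1$ on $\mathcal F-\mathcal F$, the claims follow. ■

We also use an elementary fact. If a positive function $Z$ takes values in $[a,ae^L]$, and a measure $m$ satisfies $m\{Z\le t\}\le ct$ for all $t>0$, then

$$\int\frac{dm}{Z}=\frac{m\{Z\le ae^L\}}{ae^L}+\int_a^{ae^L}\frac{m\{Z\le t\}}{t^2}\,dt\le c(1+L). \tag{4}$$

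Let $\pi$ be a finitely supported prior on $\mathcal F$. All sets and sums of targets below refer to its support. Write $\mu_{\boldsymbol y}$ for the posterior. Draw $f\sim\pi$, then $\boldsymbol y$ given $f$, and then $f'\sim\mu_{\boldsymbol y}$. Given $\boldsymbol y$, the targets $f$ and $f'$ are independent and identically distributed. This familiar symmetry is often called the Nishimori identity (Nishimori, 2001).

Assign to each target $g$ a radius $\rho_g\ge r_g(\eta)$. Say that $g$ is *covered by $j$* at $\boldsymbol y$ if $\|\hat f_j(\boldsymbol y)-g\|\le\rho_g$. Say that it is *covered* if this holds for some $j$.

**Lemma 8** *Let $w\ge\omega(\sqrt T)$. With probability at least $1-\beta$, both $f$ and $f'$ are covered at $\boldsymbol y$, and*

$$\|f-f'\|\le A\big(\max\{\rho_f,\rho_{f'}\}+w\big). \tag{5}$$

**Proof** Put $\tau=T/A\le T/6$, and note that $T\ge1$. Call a pair *far* if it violates Eq.(5).

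*Step 1: Removing light targets.* Let $U_g=\{g':\|g'-g\|\le2\rho_g\}$. The triangle inequality gives the following property.

> (∗) A nonempty set of targets covered by the same $j$ at the same point is contained in $U_g$, where $g$ is a member of largest radius.

Call $g$ *heavy* at $\boldsymbol y$ if $\mu_{\boldsymbol y}(U_g)\ge e^{-T}$. By (∗), the targets that are covered by $j$ and not heavy have posterior mass at most $e^{-T}$. Hence $f$ is uncovered or not heavy with probability at most $\eta+Ne^{-T}=2\eta$. The same holds for $f'$.

Let $E$ be the event that $(f,f')$ is far and both targets are heavy. We will prove

$$\mathrm P(E)\le2(1+2T)e^{5\tau}\sqrt{N\eta}. \tag{6}$$

Adding $4\eta$ then gives at most $\beta$.

*Step 2: A translation for each far pair.* For a far pair, put $v=f'-f$ and $d=\|v\|$. Apply Lemma 7 with $s=\sqrt T$, and set

$$\boldsymbol h=\boldsymbol h(f,f')=T\boldsymbol b/d,\qquad H(u)=\langle\boldsymbol h,\boldsymbol z(u)\rangle .$$

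Make these choices so that $\boldsymbol h(f',f)=-\boldsymbol h(f,f')$. Since the pair is far,

$$|\boldsymbol h|^2\le\tau,\qquad |H(v)-T|\le\tau. \tag{7}$$

Moreover, for $u\in\mathcal F-\mathcal F$,

$$|H(u)|\le\begin{cases}2\tau&\text{if }\|u\|\le2\max\{\rho_f,\rho_{f'}\},\\ T+\tau&\text{if }\|u\|\le d.\end{cases} \tag{8}$$

Let $\gamma$ be the standard Gaussian density on $\mathbb R^\ell$, and define

$$\Lambda(f,f',\boldsymbol y)=\frac{\gamma(\boldsymbol y-\boldsymbol h-\boldsymbol z(f))}{\gamma(\boldsymbol y-\boldsymbol z(f))}.$$

By antisymmetry and Eq.(7),

$$\Lambda(f,f',\boldsymbol y)\,\Lambda(f',f,\boldsymbol y)=e^{H(v)-|\boldsymbol h|^2}\ge e^{T-2\tau}.$$

The event $E$ and the joint law are both symmetric in $f$ and $f'$. The inequality of arithmetic and geometric means therefore gives

$$e^{T/2-\tau}\,\mathrm P(E)\le\mathrm E[\mathbf 1_E\Lambda]. \tag{9}$$

*Step 3: Change of variables.* We have

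$$\mathrm E[\mathbf 1_E\Lambda]=\sum_{f,f'}\pi(f)\int\gamma(\boldsymbol y-\boldsymbol h-\boldsymbol z(f))\,\mu_{\boldsymbol y}(f')\,\mathbf 1_E\,d\boldsymbol y ,$$

where the sum is over far pairs. In each term, substitute $\boldsymbol y=\boldsymbol a+\boldsymbol h$. Bayes' formula gives

$$\mu_{\boldsymbol a+\boldsymbol h}(g)=\frac{\mu_{\boldsymbol a}(g)e^{H(g-f)}}{Z(f,f')},\qquad Z(f,f')=\sum_g\mu_{\boldsymbol a}(g)e^{H(g-f)} . \tag{10}$$

Let $E_{\boldsymbol a}$ be the set of far pairs whose two members are heavy at $\boldsymbol a+\boldsymbol h(f,f')$. Let $p_\pi$ be the marginal density of $\boldsymbol y$. Using Eq.(7), we obtain

$$\mathrm E[\mathbf 1_E\Lambda]\le e^{T+\tau}\int p_\pi(\boldsymbol a)\sum_{(f,f')\in E_{\boldsymbol a}}\frac{\mu_{\boldsymbol a}(f)\mu_{\boldsymbol a}(f')}{Z(f,f')}\,d\boldsymbol a . \tag{11}$$

Fix $\boldsymbol a$ and a pair in $E_{\boldsymbol a}$. Summing Eq.(10) over $U_f$, or over $U_{f'}$, gives a number in $[e^{-T},1]$. By Eqs.(7) and (8), $H(g-f)$ is within $2\tau$ of zero on $U_f$, and within $3\tau$ of $T$ on $U_{f'}$. Hence

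$$e^{-2\tau}\le\frac{Z(f,f')}{\mu_{\boldsymbol a}(U_f)}\le e^{T+2\tau},\qquad e^{T-3\tau}\le\frac{Z(f,f')}{\mu_{\boldsymbol a}(U_{f'})}\le e^{2T+3\tau}. \tag{12}$$

Thus, when either member of the pair is fixed, $\log Z$ ranges over an interval of length at most $T+6\tau\le2T$.

*Step 4: Pairs with $f'$ covered at $\boldsymbol a$.* Fix $f$, $j$ and $t>0$. Consider the targets $f'$ that are covered by $j$ at $\boldsymbol a$ and satisfy $(f,f')\in E_{\boldsymbol a}$ and $Z(f,f')\le t$. If there are any, (∗) places them all in $U_g$ for one such target $g$. By Eq.(12), their $\mu_{\boldsymbol a}$-mass is at most $te^{3\tau-T}$.

Apply Eq.(4), sum over $j$, and average over $f\sim\mu_{\boldsymbol a}$. These pairs contribute to the sum in Eq.(11) at most

$$Ne^{3\tau-T}(1+2T)=\eta\,e^{3\tau}(1+2T).$$

*Step 5: Pairs with $f'$ uncovered at $\boldsymbol a$.* Fix $f'$ and $t>0$. Consider the targets $g$ with $(g,f')\in E_{\boldsymbol a}$ and $Z(g,f')\le t$. If there are any, let $f$ be one farthest from $f'$, and let $H$ belong to the pair $(f,f')$. Each such $g$ has $\|g-f'\|\le\|f-f'\|$, so Eqs.(7) and (8) give

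$$H(g-f)=H(f'-f)+H(g-f')\ge-2\tau .$$

By the definition of $Z(f,f')$, these targets have $\mu_{\boldsymbol a}$-mass at most $te^{2\tau}$.

By Eq.(4), the pairs of this step contribute at most $e^{2\tau}(1+2T)$ times the posterior mass of the targets uncovered at $\boldsymbol a$. The integral of that mass against $p_\pi$ is at most $\eta$.

Combining Steps 4 and 5 with Eqs.(9) and (11) yields

$$\mathrm P(E)\le e^{T/2+2\tau}\cdot2\eta\,e^{3\tau}(1+2T).$$

Since $\eta e^{T/2}=\sqrt{N\eta}$, this is Eq.(6). ■

## Appendix B. Proofs of Theorems 1 and 2 and Corollary 3

We pass from priors to individual targets by a standard minimax argument (Le Cam, 1986).

**Lemma 9** *Let $X$ be a compact metric space of actions, and let $\mathcal G\subset\mathcal F$. For each $f\in\mathcal G$, let the loss $L_f(\boldsymbol y,a)\in[0,1]$ be an increasing limit of nonnegative functions that are measurable in $\boldsymbol y$ and continuous in $a$. Suppose that every finitely supported prior on $\mathcal G$ admits a randomized rule with average risk at most $\delta$. Then some randomized rule has risk at most $\delta$ at every $f\in\mathcal G$.*

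**Proof** Randomized rules, modulo null sets, form a convex weak-$*$ compact subset of the dual of $L^1(\mathbb R^\ell;C(X))$. Each risk is affine and lower semicontinuous on this set.

For finitely many targets, the vectors that dominate some risk vector therefore form a closed convex set. If $(\delta,\ldots,\delta)$ were outside it, a separating hyperplane would give a prior contradicting the hypothesis. Hence the closed sets of rules with risk at most $\delta$ at $f$ have the finite intersection property. Compactness completes the proof. ■

For the two theorems, take $X=\{1,\ldots,N\}$, and let the loss indicate that the stated error bound fails. It then suffices to treat a finite prior. Put $w=\omega(\sqrt T)$.

**Proof of Theorem 1** The prior is supported on targets with $r_g(\eta)\le r$, so we may take $\rho_g=r$. Draw $f'\sim\mu_{\boldsymbol y}$, and select a candidate nearest to $f'$. On the event of Lemma 8,

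$$\|\hat f_{\hat\jmath}-f\|\le\|\hat f_{\hat\jmath}-f'\|+\|f'-f\|\le r+A(r+w). \qquad ■$$

**Proof of Theorem 2** We may assume $\beta\le1$. Take $\rho_g=r_g(\eta)$ and $m=\lfloor\beta^{-1/2}\rfloor$. Draw $m$ independent targets from $\mu_{\boldsymbol y}$, and let $f'$ be one of smallest radius. Select a candidate nearest to $f'$.

Except with probability $m\beta$, the conclusion of Lemma 8 holds for $f$ and each of the draws. The $m+1$ targets are exchangeable, so $\mathrm P(\rho_f<\rho_{f'})\le1/(m+1)$. Outside these two events,

$$\|\hat f_{\hat\jmath}-f\|\le\rho_{f'}+A(\rho_f+w)\le(A+1)\rho_f+Aw .$$

Finally, $m\beta+1/(m+1)\le2\sqrt\beta$. ■

**Proof of Corollary 3** For later use, allow any $\eta\le(\delta/N)^{24}$. Take $A=50$ and put $M=\eta^{-1/24}\ge N/\delta\ge4$. Then $T\le25\log M$ and $\sqrt{N\eta}\le M^{-23/2}$. Hence

$$\beta\le250\,M^{-9}\log M\le M^{-4}. \tag{13}$$

So $2\sqrt\beta\le\delta$. Theorem 2 with $M=N/\delta$ gives the claim. ■

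## Appendix C. Proof of Theorem 4

The plan is to identify a small cluster that contains the target, and then to split the data within that cluster. The cluster must not depend on the validation noise. This requirement is similar in spirit to reproducibility in the sense of Impagliazzo et al. (2022).

The case $\boldsymbol B=\boldsymbol 0$ is trivial. Otherwise, replace $\boldsymbol B$ by $(\boldsymbol B^\top\boldsymbol B)^{1/2}$, and rescale the seminorm so that $\|\boldsymbol B\|_{\rm op}=1$.

Apply Lemma 9 to the one-point compactification of the finite dimensional space $\boldsymbol B\boldsymbol z(\mathcal V)$, with loss one at infinity. Finite actions are mapped back to $\mathcal V$ by a linear right inverse, and infinity is mapped to zero. It thus suffices to treat a finite prior on targets with $r_g(\eta)\le\bar r$.

Keep $A=50$ and $M=\eta^{-1/24}$, and put

$$D=50\big(\bar r+5\sqrt{\log M}\big),\qquad\zeta=\frac{\log M}{12D^2}\le1 .$$

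Lemma 8 with $\rho_g=\bar r$, together with Eq.(13), gives

$$\mathrm P(\|f-f'\|>D)\le M^{-4}. \tag{14}$$

*Step 1: Splitting.* Let $\boldsymbol S=\sqrt\zeta\boldsymbol B$ and $\boldsymbol C=(\boldsymbol I-\boldsymbol S^2)^{1/2}$. With an independent standard Gaussian vector $\boldsymbol\xi$, set

$$\boldsymbol y_1=\boldsymbol S\boldsymbol y+\boldsymbol C\boldsymbol\xi,\qquad\boldsymbol y_0=\boldsymbol C\boldsymbol y-\boldsymbol S\boldsymbol\xi .$$

Given $f$, these vectors are independent, and $\boldsymbol y_1\sim\mathcal N(\boldsymbol S\boldsymbol z(f),\boldsymbol I)$. Also $\boldsymbol y=\boldsymbol S\boldsymbol y_1+\boldsymbol C\boldsymbol y_0$. Let $\nu$ be the posterior given $\boldsymbol y_0$ alone.

*Step 2: The target is usually isolated.* Define

$$V_g=\{g':\|g'-g\|\le D\},\qquad W_g=\{g':D<\|g'-g\|\le3D\}.$$

Call $g$ *isolated* if $\nu(W_g)\le\nu(V_g)/5$.

Condition on $(f,\boldsymbol y_0)$, and suppose that $f$ is not isolated. Let $p_g$ be the density of $\boldsymbol y_1$ under $g$. For $g\in V_f$ and $g'\in W_f$, a Gaussian integral gives

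$$\mathrm E_f\frac{p_g}{p_{g'}}=\exp\big\langle\boldsymbol S\boldsymbol z(g'-f),\boldsymbol S\boldsymbol z(g'-g)\big\rangle\le e^{12\zeta D^2}=M .$$

Let $p_V$ and $p_W$ be the mixtures of these densities under $\nu(\cdot\mid V_f)$ and $\nu(\cdot\mid W_f)$. Convexity of $1/x$ gives $\mathrm E_f[p_V/p_W]\le M$. The posterior given $(\boldsymbol y_0,\boldsymbol y_1)$ is $\mu_{\boldsymbol y}$, so

$$1-\mu_{\boldsymbol y}(V_f)\ge\frac1{1+5p_V/p_W}.$$

By Jensen's inequality, the conditional mean of the left side is at least $1/(6M)$. By Eq.(14), its unconditional mean is at most $M^{-4}$. Hence $f$ fails to be isolated with probability at most $6M^{-3}$.

*Step 3: Isolated targets form clusters.* Let $g$ and $g'$ be isolated, with $\|g-g'\|\le2D$. Then $V_{g'}\setminus V_g\subset W_g$ and $V_g\setminus V_{g'}\subset W_{g'}$. Therefore

$$\nu(V_{g'}\setminus V_g)\le\tfrac15\nu(V_g)\le\tfrac6{25}\nu(V_{g'}).$$

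If $g''$ is also isolated and within $2D$ of $g'$, then $V_g$ and $V_{g''}$ each contain more than half the mass of $V_{g'}$. They intersect, so $\|g-g''\|\le2D$.

Being within $2D$ is thus an equivalence relation on isolated targets. Let $R(g)$ be the first member of the class of $g$, in a fixed ordering of the support. Put $R(g)=g$ if $g$ is not isolated. The map $R$ depends only on $\boldsymbol y_0$, and $\|R(g)-g\|\le2D$.

The pairs $(f',\boldsymbol y_0)$ and $(f,\boldsymbol y_0)$ have the same law. Step 2 and Eq.(14) give

$$\mathrm P(R(f')\ne R(f))\le13M^{-3}. \tag{15}$$

*Step 4: Refitting and validation.* Draw $f'\sim\mu_{\boldsymbol y}$ and a new standard Gaussian vector $\boldsymbol\xi'$. Form

$$\tilde{\boldsymbol y}=\boldsymbol S\big(\boldsymbol S\boldsymbol z(R(f'))+\boldsymbol\xi'\big)+\boldsymbol C\boldsymbol y_0 .$$

Return a candidate $\hat f_j(\tilde{\boldsymbol y})$ that minimizes $|\boldsymbol y_1-\boldsymbol S\boldsymbol z(\hat f_j(\tilde{\boldsymbol y}))|$. By Eq.(15), we may analyze this procedure with $R(f)$ in place of $R(f')$, at a cost of $13M^{-3}$ in probability.

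Given $(f,\boldsymbol y_0)$, the likelihood ratio of $\mathcal N(\boldsymbol S\boldsymbol z(R(f)),\boldsymbol I)$ to the law of $\boldsymbol y_1$ has second moment at most $e^{4\zeta D^2}=M^{1/3}$. The Cauchy-Schwarz inequality gives

$$\mathrm P\big(J_f(\tilde{\boldsymbol y})>r_f(\eta)\big)\le M^{1/6}\sqrt\eta\le M^{-3}.$$

The vector $\boldsymbol e=\boldsymbol y_1-\boldsymbol S\boldsymbol z(f)$ is standard Gaussian and independent of $(f,\tilde{\boldsymbol y})$. Put $\boldsymbol a_j=\boldsymbol S\boldsymbol z(\hat f_j(\tilde{\boldsymbol y})-f)$, and let $\boldsymbol a_*$ be a shortest one. Let $t=\sqrt{2\log(2N/\delta)}$. With probability at least $1-\delta/2$,

$$\langle\boldsymbol e,\boldsymbol a_j-\boldsymbol a_*\rangle\le t\,|\boldsymbol a_j-\boldsymbol a_*|\quad\text{for all }j.$$

The chosen index then satisfies $|\boldsymbol a_j|^2-|\boldsymbol a_*|^2\le2t(|\boldsymbol a_j|+|\boldsymbol a_*|)$, so $|\boldsymbol a_j|\le|\boldsymbol a_*|+2t$.

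Consequently the error is at most $r_f(\eta)+2t/\sqrt\zeta$, except with probability $14M^{-3}+\delta/2\le\delta$. Substituting $\zeta$ and $\log M=\log(1/\eta)/24$ proves the theorem. ■

## Appendix D. Proofs of Theorem 5 and Corollary 6

The methods will be decoders for the cosets of a binary code. For $N=2$ they follow the Wagner rule (Silverman and Balser, 1954). We bound their error by the fractional moment technique of Gallager (1965).

**Proof of Theorem 5** By scaling the targets, take $\sigma=1$. Put

$$\kappa=\frac1{\log(1/\eta)},\qquad q=1-\kappa\ge\frac12,\qquad b=\frac15\min\{1,\sqrt{N\eta}\}.$$

Choose $a>\max\{1,t\}$ so large that, with $p=\bar\Phi(a)$, the integer $\ell=\lfloor\kappa b/(8p)\rfloor$ is at least 2. Then

$$\kappa b/16\le\ell p\le\kappa b/8 .$$

Identify a vector $\boldsymbol\theta$ with the function $\sum_i\theta_iK(\cdot,i)$, whose sample values are $\boldsymbol\theta$. Let $\mathcal G=\{-a,a\}^\ell$.

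*Part (ii).* An estimate with error below $a$ determines all signs correctly. Under the uniform prior on $\mathcal G$, the best rule for the signs is $\operatorname{sign}(\boldsymbol y)$. Hence every estimator satisfies

$$\max_{f\in\mathcal G}\mathrm P_f(\|\tilde f-f\|\ge a)\ge1-(1-p)^\ell\ge\frac{\ell p}2\ge\frac{\kappa b}{32}. \tag{16}$$

This is the stated bound.

*Part (i).* Let $k=\lfloor\log_2N\rfloor$. Let $\boldsymbol Q$ be a $k\times\ell$ matrix over the field with two elements. Its first row consists of ones, and its other entries are independent and uniform. Identify signs with bits, and partition $\mathcal G$ by their image under $\boldsymbol Q$. For each nonempty class, one method returns a member of that class nearest to $\boldsymbol y$. Repeat methods if there are fewer than $N$.

Under a target $\boldsymbol\theta$, the variables $Y_i=\operatorname{sign}(\theta_i)y_i$ are independent $\mathcal N(a,1)$. The method for the true class can err only if some nonempty set $S$ satisfies

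$$\boldsymbol Q\mathbf 1_S=\boldsymbol0,\qquad\sum_{i\in S}Y_i\le0 .$$

For fixed $\boldsymbol Q$, the probability of this event is the same for all targets. The first condition forces $|S|\ge2$. For each nonempty $S$, it holds with probability at most $2^{1-k}\le4/N$ over $\boldsymbol Q$.

Let $G$ count the sets with $|S|\ge2$ and $\sum_{i\in S}Y_i\le0$. For some fixed $\boldsymbol Q$, the error probability at every target is then at most

$$\mathrm E\min\{1,4G/N\}\le(4/N)^q\,\mathrm EG^q . \tag{17}$$

Put $X_i=e^{-2aY_i/(1+q)}$ and $m=\mathrm E\min\{X_1,X_1^q\}$. Let $\varphi$ be the standard normal density. The density of $Y_1$ at $y$ is at most $\varphi(a)e^{ay}$, and $\varphi(a)/a\le2p$. Integrating over the two half-lines gives

$$m\le\frac{\varphi(a)}a\cdot\frac{2(1+q)}{1-q}\le\frac{8p}\kappa ,\qquad\text{so}\qquad\ell m\le b.$$

Define

$$\Pi=\prod_i(1+X_i),\qquad V=\sum_{i<j}X_iX_j\prod_{l\ne i,j}(1+X_l).$$

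Each set counted by $G$ has $\prod_{i\in S}X_i\ge1$, so $G\le V$. Both $(1+x)^q-1$ and $x(1+x)^{q-1}$ are at most $\min\{x,x^q\}$ for $x\ge0$. Independence therefore gives

$$\mathrm E\,\Pi^q\le e^b,\qquad\mathrm E[V\Pi^{q-1}]\le\tfrac12b^2e^b .$$

By Hölder's inequality,

$$\mathrm EG^q\le\big(\mathrm E[V\Pi^{q-1}]\big)^q\big(\mathrm E\,\Pi^q\big)^{1-q}\le(b^2/2)^qe^b .$$

Since $\eta^q=e\eta$, the right side of Eq.(17) is at most

$$(2\eta/25)^qe^{1/5}\le\frac{\sqrt2}5\,e^{6/5}\eta<\eta . \qquad ■$$

**Proof of Corollary 6** Use the construction with $N=2$. The method for the true class changes at most one coordinate of $a\operatorname{sign}(\boldsymbol y)$. If $F$ counts the negative $Y_i$, its squared error is thus at most $4a^2(F+1)$. The error vanishes outside an event of probability at most $\eta$.

For nonnegative integers, $F+1\le2+F(F-1)$. Also $\mathrm E[F(F-1)]\le(\ell p)^2\le\eta$. Hence

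$$\min_j\mathrm E_f\|\hat f_j-f\|^2\le12a^2\eta\qquad(f\in\mathcal G).$$

By Eq.(16), every estimator has mean squared error at least $a^2\sqrt{2\eta}/(160\log(1/\eta))$ at some target in $\mathcal G$. Choose $\eta$ so small that this is at least $24Ca^2\eta$. Then choose $a$ so large that $12a^2\eta>1$. ■
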